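# Limiting-Kernel Control: Locating the Exact Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Better policy evaluation is usually expected to give better control. The limiting-kernel (LK) preconditioner of Ok et al. improves $n$-step evaluation by replacing the truncated tail with a long-run average, but its control guarantee requires $\lambda<(1-\gamma)/(2\gamma)$. We determine how far this guarantee extends in the on-policy setting, where the behavior policy is the current greedy policy. The iteration converges on every finite Markov decision process (MDP) if and only if $\gamma\lambda+(\gamma\lambda)^n\le1$. Below this threshold we compute its exact worst-case loss at every iteration, and the resulting rate is strictly worse than that of value iteration. Above it we construct attracting cycles of suboptimal policies. These cycles occur even when the tail approximation is very accurate: for $\lambda=1$ and fixed $n$, the critical mixing error is asymptotic to $2(1-\gamma)^2$.

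## 1. Introduction

Many algorithms for discounted MDPs alternate a greedy step with an approximate evaluation step. They have the form
$$V_+=V+\mathcal C^\pi(\mathcal TV-V),$$
where $\mathcal T$ is the Bellman optimality operator, $\pi$ is greedy for $V$, and the preconditioner $\mathcal C^\pi$ approximates $\sum_{j\ge0}(\gamma\mathcal P^\pi)^j$.

The classical choices truncate this series, as in modified policy iteration [11], or damp it by a trace parameter $\lambda$, as in $\lambda$-policy iteration [2]. Both converge at rate $\gamma$ on every finite MDP [12, 13].

Other methods add spectral information, through rank-one corrections [1], deflation [9], or a stationary distribution, as in rank-one value iteration [6]. A correction along the all-ones vector is harmless in control because it does not change the greedy policy [6, 8].

Ok et al. [10] combine the two approaches. They keep $n$ terms of the damped series and replace every later power of the transition matrix by the limiting kernel. This extends the rank-one correction to chains with several recurrent classes. They prove that it can accelerate evaluation, most strongly on-policy. For control they prove convergence when $\lambda<(1-\gamma)/(2\gamma)$, the condition known for the untruncated off-policy operator [5]. Their control bound shows no acceleration, which they attribute to the uncontrolled discrepancy between the behavior and greedy policies.

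We ask what can be achieved when that discrepancy is zero. For the untruncated operator this removes the difficulty: Kozuno et al. [7] exhibit oscillation under a fixed behavior policy and note that greedy behavior restores convergence. With greedy behavior, the LK iteration approximates one convergent algorithm by correcting another. Nevertheless, it can fail. The deciding quantity is the *tail weight* $\xi\triangleq(\gamma\lambda)^n/(1-\gamma\lambda)$.

We make three contributions.

1. **An exact convergence threshold.** The greedy LK iteration converges on all finite MDPs if and only if $\xi\le1$ (Theorem 3.4). For every $\xi>1$ it has an attracting cycle on a communicating MDP (Theorem 3.3).
2. **An exact worst-case rate.** For $\xi<1$ the rate is $\gamma+(1-\gamma)\xi$, and our loss bound is sharp at every iteration (Theorems 3.1 and 3.2). Tail completion therefore worsens the worst-case control rate.
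3. **A sharp accuracy requirement.** For $\xi>1$, the critical $n$-step mixing error lies between $2(1-\gamma)/\xi$ and $2(1-\gamma)/(\xi-\gamma)$ (Corollary 3.5).

Section 2 defines the iteration and Section 3 states the results. Section 4 gives a cycle that can be checked by hand, and Section 5 discusses limitations. Appendix A contains the proofs.

**Notation.** Vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the $\infty$-norm and its operator norm, and $u^+$ for the positive part of $u$.

## 2. Preliminaries

### 2.1. MDPs and limiting kernels

Consider a finite MDP with transition kernel $\mathbb P$, reward $r$, and discount factor $\gamma\in(0,1)$. A policy $\pi$ has state transition matrix $\mathcal P^\pi$, reward vector $r^\pi$, Bellman operator $\mathcal T^\pi V=r^\pi+\gamma\mathcal P^\pi V$, and value $V^\pi$. The operator $\mathcal TV=\max_\pi\mathcal T^\pi V$ has fixed point $V^\star$. A policy is *greedy* for $V$ if $\mathcal T^\pi V=\mathcal TV$.

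The limiting kernel $\mathcal P^\pi_\infty$ is the Cesàro limit of the powers of $\mathcal P^\pi$. It commutes with $\mathcal P^\pi$, and each of its rows is a stationary distribution. The *mixing error* of the state chain is
$$\delta_n^\pi\triangleq\|(\mathcal P^\pi)^n-\mathcal P^\pi_\infty\|\in[0,2].$$
The state-action version in [10] is at least $\delta_n^\pi$ at step $n$ and at most $\delta_n^\pi$ at step $n+1$.

Our examples have state-dependent action sets. A common action set is obtained by duplicating actions with smaller rewards.

### 2.2. The greedy limiting-kernel iteration

Fix $n\ge1$ and $\lambda\in(0,1]$, and put
$$x\triangleq\gamma\lambda,\qquad \xi\triangleq\frac{x^n}{1-x},\qquad \eta\triangleq\frac{\gamma-x}{1-x}.$$
We study the LK Harutyunyan iteration (LKHI) of [10] with greedy behavior:
$$V_{\ell+1}=V_\ell+\widetilde{\mathcal C}^{\pi_\ell}(\mathcal TV_\ell-V_\ell),\qquad \widetilde{\mathcal C}^{\pi}\triangleq\sum_{j=0}^{n-1}(x\mathcal P^\pi)^j+\xi\mathcal P^\pi_\infty. \tag{1}$$
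Here $\pi_\ell$ is any greedy policy for $V_\ell$. We call such a sequence a *run*. The case $n=\lambda=1$ is the LK Varga operator of [10] applied with the greedy policy.

Working with state values loses nothing. After one step, every iterate of the $Q$-function version has the form $Q=r+\gamma\mathbb PV$. Such a $Q$ has the same greedy policies as $V$, its Bellman residual is $\gamma\mathbb P(\mathcal TV-V)$, and its update is $r+\gamma\mathbb PV_+$ with $V_+$ given by (1).

**Lemma 2.1 (Evaluation error operator).** *Let $\mathcal M^\pi\triangleq\mathcal I-\widetilde{\mathcal C}^\pi(\mathcal I-\gamma\mathcal P^\pi)$. Then*
$$\mathcal M^\pi=\mathcal N^\pi+(1-\gamma)\xi\big((\mathcal P^\pi)^n-\mathcal P^\pi_\infty\big), \tag{2}$$
*where $\mathcal N^\pi$ is a nonnegative combination of $\mathcal P^\pi,\dots,(\mathcal P^\pi)^n$ with total weight $\eta$.*

One step of (1) gives $V_+-V^\pi=\mathcal M^\pi(V-V^\pi)$. It therefore multiplies the evaluation error by at most $\eta+(1-\gamma)\xi\delta_n^\pi$. The factor for plain truncation is $\eta+(1-\gamma)\xi$, so tail completion improves evaluation whenever $\delta_n^\pi<1$. This is a small refinement of the on-policy case of [10, Thm. 3.2].

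## 3. Tail-completed control

### 3.1. Worst-case rate

Following the analysis of $\lambda$-policy iteration by Scherrer [12], we track underestimation and negative Bellman residuals separately. Define
$$m(V)\triangleq\|(V^\star-V)^+\|,\qquad p(V)\triangleq\frac{\|(V-\mathcal TV)^+\|}{1-\gamma},\qquad W(V)\triangleq m(V)+p(V).$$

**Theorem 3.1 (Convergence rate of greedy LKHI).** *Consider a run with $\delta_n^{\pi_\ell}\le\delta$ for all $\ell$, and let*
$$\varrho\triangleq\gamma+\xi\min\{1-\gamma,\ \delta/2\}.$$
*Then $W(V_{\ell+1})\le\varrho W(V_\ell)$, and*
$$\|V_\ell-V^\star\|\le\varrho^\ell W(V_0),\qquad \|V^\star-V^{\pi_\ell}\|\le\gamma\varrho^\ell W(V_0).$$

The choice $\delta=2$ is always allowed and gives $\varrho=\gamma+(1-\gamma)\xi$. If $\xi$ in (1) is replaced by any weight $w\ge0$, the proof gives the factor $\gamma+(1-\gamma)w$. In particular, $w=0$ recovers the rate $\gamma$ of truncation. The next theorem shows that the additional term is necessary.

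**Theorem 3.2 (Exact worst-case loss).** *Let $\xi<1$ and $\varrho=\gamma+(1-\gamma)\xi$. For every $\ell\ge0$,*
$$\sup\frac{\|V^\star-V^{\pi_\ell}\|}{W(V_0)}=\gamma\varrho^\ell,\qquad \sup\frac{\|V_\ell-V^\star\|}{\|V_0-V^\star\|}\ge\varrho^\ell,$$
*where the suprema range over finite MDPs and runs with $V_0\ne V^\star$. The lower bounds hold for every tie-breaking rule.*

For $\lambda=1$ the rate is $\gamma+\gamma^n$. The same number is a sharp one-step expansion factor for modified policy iteration [4], where it cannot compound over the iterations. Under tail completion it does compound.

### 3.2. Cycles and the convergence threshold

Call a periodic run *attracting* if every run started sufficiently near its initial point uses the same policies and approaches it.

**Theorem 3.3 (Attracting cycles).** *Let $\xi>1$ and $\delta>2(1-\gamma)/(\xi-\gamma)$. There is a finite communicating MDP on which (1) has an attracting periodic run. At every step of this run, the greedy policy is unique and suboptimal, and*
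$$\delta_n^{\pi_\ell}<\delta,\qquad (\mathcal P^{\pi_\ell})^{n+1}=\mathcal P_\infty^{\pi_\ell}.$$

The construction rests on a feedback loop. An overestimated state attracts the greedy policy and has a negative residual, which pushes down the values of the states leading to it. One of these underestimated states later becomes a rare member of a recurrent class. Its large positive residual enters the LK term of states that do not reach it within $n$ steps, and this creates the next overestimate.

A bad decision traveling along a chain also drives the example of Bertsekas and Tsitsiklis [3, Ex. 6.4] for the factor $(1-\gamma)^{-2}$ in approximate policy iteration. There, the errors are supplied externally. Here, the exact update generates them.

**Theorem 3.4 (Convergence threshold).** *Every run of (1) on every finite MDP converges to $V^\star$ if and only if*
$$\gamma\lambda+(\gamma\lambda)^n\le1.$$

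The proof of [10, Thm. 3.5] also applies to greedy behavior, where it gives the sufficient condition $\gamma\lambda<(1-\gamma)/2$. Theorem 3.4 enlarges this to $\gamma\lambda\le1/2$ already at $n=1$. It also shows that the LK Varga iteration converges on all MDPs only when $\gamma\le1/2$. Thus the guarantee for rank-one value iteration [6] does not extend to the limiting kernel, even on communicating MDPs.

### 3.3. Accuracy of the tail approximation

Theorems 3.1 and 3.3 immediately give the following bounds.

**Corollary 3.5 (Critical mixing error).** *Let $\xi>1$. Let $\delta^\star$ be the supremum of those $\delta$ for which every run with $\sup_\ell\delta_n^{\pi_\ell}\le\delta$, on every finite MDP, converges to $V^\star$. Then*
$$\frac{2(1-\gamma)}{\xi}\le\delta^\star\le\frac{2(1-\gamma)}{\xi-\gamma}.$$
*In particular, for $\lambda=1$ and fixed $n$, we have $\delta^\star\sim2(1-\gamma)^2$ as $\gamma\to1$.*

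A mixing error below one improves evaluation, but control can require an error quadratically small in $1-\gamma$.

The learning algorithm of [10] replaces $\mathcal P_\infty^\pi$ by the resolvent $\mathcal A_\tau^\pi\triangleq(1-\tau)(\mathcal I-\tau\mathcal P^\pi)^{-1}$. With this replacement, cycling does not require multiple recurrent classes.

**Corollary 3.6 (Cycles with the resolvent).** *Let $\xi>1$. For every $\tau<1$ sufficiently close to one, iteration (1) with $\mathcal A_\tau^\pi$ in place of $\mathcal P_\infty^\pi$ has an attracting cycle of suboptimal policies on a finite MDP whose transition probabilities are all positive.*

## 4. Evaluation

### 4.1. A nine-state cycle

Take $\gamma=0.9$ and $n=\lambda=1$, so that
$$V_+=\mathcal TV+9\,\mathcal P_\infty^\pi(\mathcal TV-V).$$
The states are $(i,k)$, with site $i\in\mathbb Z_3$ and layer $k\in\{0,1,2\}$. There are four actions.

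- **Base.** In layer 0, stay with reward $0$. In layers 1 and 2, receive $0.108$ and move to $(i,1)$ or $(i,2)$ with probabilities $0.9$ and $0.1$.
- **Relay** (layers 0 and 1). Move to $(i-1,1)$ with reward $-0.08$.
- **Jump 1.** Move to $(i+1,0)$, with reward $-0.5$ in layer 0 and $0.5$ otherwise.
- **Jump 2** (layer 2). Move to $(i+2,0)$ with reward $-0.2$.

At iteration $\ell$, site $i$ has *age* $\ell-i \bmod 3$. The table lists the one-step value $r+\gamma\mathbb PV$ of each action, with the greedy one in bold.

| Age | Layer | $V$ | Base | Relay | Jump 1 | Jump 2 | $V_+$ |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 1 | **0.9** | 0.892 | −0.95 | | 0 |
| 0 | 1 | 1 | **0.9** | 0.892 | 0.05 | | 1.08 |
| 0 | 2 | −0.2 | **0.9** | | 0.05 | −0.2 | 1.08 |
| 1 | 0 | 0 | 0 | 0.37 | **0.4** | | −0.5 |
| 1 | 1 | 1.08 | 1.08 | 0.37 | **1.4** | | 0.5 |
| 1 | 2 | 1.08 | 1.08 | | **1.4** | −0.65 | 0.5 |
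| 2 | 0 | −0.5 | −0.45 | **0.82** | −0.5 | | 1 |
| 2 | 1 | 0.5 | 0.558 | **0.82** | 0.5 | | 1 |
| 2 | 2 | 0.5 | 0.558 | | 0.5 | **0.7** | −0.2 |

Both recurrent classes lie at age 0. They are layer 0, with residual $-0.1$, and layers $\{1,2\}$, with average residual $0.02$. The corresponding LK terms are $-0.9$ and $0.18$. The last column is the profile $V$ advanced by one age, so the run has period three.

### 4.2. Size of the thresholds

At the values $\gamma=0.99$ and $\lambda=0.95$ used in [10], iteration (1) converges on all MDPs exactly when $n\ge46$. With $\lambda=1$ it requires $n\ge459$.

For $\gamma=0.99$ and $n=\lambda=1$, Corollary 3.5 places $\delta^\star$ between $2.02\times10^{-4}$ and $2.05\times10^{-4}$. By Lemma 2.1, there is a cycle in which every step divides the evaluation error of the current policy by more than $4900$. Value iteration is only guaranteed to reduce that error by one percent per step, yet it converges.

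## 5. Conclusion

Removing the policy discrepancy does not make tail completion safe in control. Convergence on all MDPs holds exactly when the tail weight is at most one, and below that threshold the worst-case rate is slower than that of truncation. Larger weights are safe when the greedy policies mix accurately enough.

These are worst-case results for exact operator iterations. They do not contradict the theorems or experiments of [10], and they do not decide the convergence of the sampled algorithm with vanishing step sizes and greedy behavior. The mixing bound in Theorem 3.3 concerns the state chains of the policies used by the run. Finally, the two bounds in Corollary 3.5 differ by the factor $\xi/(\xi-\gamma)$, which can be large when $\xi$ is near one.

## Appendix A. Technical Proofs

### A.1. Notation and proof of Lemma 2.1

We omit the policy superscript when it is clear. With $\kappa\triangleq x/(1-x)$, we have
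$$\gamma-\eta=(1-\gamma)\kappa,\qquad 1-\eta=\frac{1-\gamma}{1-x},\qquad 0\le\eta<\gamma.$$
The matrix $\widetilde{\mathcal C}-\mathcal I$ is nonnegative with row sums $\kappa$. Writing $b\triangleq\mathcal TV-V$, the update has the two forms
$$V_+=\mathcal TV+(\widetilde{\mathcal C}-\mathcal I)b=\widetilde{\mathcal C}r^\pi+\mathcal MV. \tag{3}$$

Expanding $\mathcal M$ and using $\mathcal P_\infty\mathcal P=\mathcal P_\infty$ gives
$$\mathcal M=(\gamma-x)\sum_{j=1}^{n-1}x^{j-1}\mathcal P^j+\gamma x^{n-1}\mathcal P^n-(1-\gamma)\xi\mathcal P_\infty.$$
Since $\gamma x^{n-1}-(1-\gamma)\xi=\eta x^{n-1}$, identity (2) holds with
$$\mathcal N=(\gamma-x)\sum_{j=1}^{n-1}x^{j-1}\mathcal P^j+\eta x^{n-1}\mathcal P^n.$$
These weights are nonnegative and sum to $\eta$. ∎

### A.2. Proof of Theorem 3.1

Consider one step, and abbreviate $m(V),p(V),W(V)$ by $m,p,W$. We have $b\ge-(1-\gamma)p\mathbf 1$ and $\mathcal TV\ge V^\star-\gamma m\mathbf 1$. Hence (3) gives
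$$V_+\ge\mathcal TV-(\gamma-\eta)p\mathbf 1,\qquad m(V_+)\le\gamma m+(\gamma-\eta)p. \tag{4}$$

Let $f\triangleq b+(1-\gamma)p\mathbf 1\ge0$. Then
$$(\mathcal I-\gamma\mathcal P)^{-1}f=V^\pi-V+p\mathbf 1\le W\mathbf 1.$$
Thus $0\le f\le W\mathbf 1$, and multiplying the display by $\mathcal P_\infty$ gives $\mathcal P_\infty f\le(1-\gamma)W\mathbf 1$. The positive entries in any row of $\mathcal P_\infty-\mathcal P^n$ sum to at most $\delta/2$. Therefore
$$(\mathcal P_\infty-\mathcal P^n)b=(\mathcal P_\infty-\mathcal P^n)f\le\min\{1-\gamma,\delta/2\}\,W\mathbf 1.$$
The next residual satisfies
$$\mathcal TV_+-V_+\ge\mathcal T^\pi V_+-V_+=\mathcal Mb. \tag{5}$$
Combining this with (2), we obtain
$$p(V_+)\le\eta p+\xi\min\{1-\gamma,\delta/2\}\,W. \tag{6}$$
Adding (4) and (6) gives $W(V_+)\le\varrho W$.

Next, $V-V^\star\le V-V^\pi=-(\mathcal I-\gamma\mathcal P)^{-1}b\le p\mathbf 1$, so $\|V-V^\star\|\le W$. Also,
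$$V^\pi=\mathcal TV+\gamma\mathcal P(\mathcal I-\gamma\mathcal P)^{-1}b\ge V^\star-\gamma W\mathbf 1.$$
This proves both error bounds. ∎

For a general tail weight $w\ge0$, put $c=\sum_{j<n}x^j$. Using $\mathcal P_\infty b\le(1-\gamma)m\mathbf 1$, the same argument gives
$$m(V_+)\le\gamma m+(1-\gamma)(c-1+w)p,\qquad p(V_+)\le\big(1-(1-\gamma)c\big)p+(1-\gamma)wm.$$
The right sides add to $(\gamma+(1-\gamma)w)W$.

### A.3. Proof of Theorem 3.2

The upper bound is Theorem 3.1. For the lower bounds, fix $\ell$. All $o(1)$ terms below refer to $\varepsilon\downarrow0$.

**Construction.** Let $c_j\ge0$ be the coefficient of $\mathcal P^j$ in $\mathcal N+(1-\gamma)\xi\mathcal P^n$, and put
$$\omega\triangleq\sum_{j=1}^nc_j\big(1-(1-\varepsilon^2)^{j-1}\big)=o(1).$$
Starting from $(\bar m_0,\bar p_0)=(\kappa,\xi)$, define $\bar W_t=\bar m_t+\bar p_t$ and
$$\bar m_{t+1}=\gamma\bar m_t+(\gamma-\eta)\bar p_t-\varepsilon,\qquad \bar p_{t+1}=\eta\bar p_t+\big((1-\gamma)\xi-\omega\big)\bar W_t-\varepsilon.$$
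At $\varepsilon=0$ this is the linear system (4), (6) with equality and $\delta=2$. It has the eigenvector $(\kappa,\xi)$ with eigenvalue $\varrho$. Hence $(\bar m_t,\bar p_t)=\varrho^t(\kappa,\xi)+o(1)$ for $t\le\ell+1$.

Each site $i\in\{0,\dots,\ell+1\}$ has three states $A_i,B_i,Z_i$ and the following actions.

- **Stay** has reward zero. It is a self-loop, except that $B_i$ moves to $Z_i$ with probability $\varepsilon^2$.
- **Relay**, at $A_i$ and $B_i$ for $i\ge1$, moves to $B_{i-1}$ with reward $-\varepsilon$.
- **Jump $s$**, for $0\le s<i$, moves to $A_s$ with reward $\varepsilon-\gamma\bar W_s$.

For small $\varepsilon$ all rewards are nonpositive, so $V^\star=0$. Let $V_0=\xi$ at $A_0,B_0$ and $V_0=-\kappa$ elsewhere. Then $m(V_0)=\|V_0\|=\kappa$ and $p(V_0)=\xi+o(1)$. Iterating (4) and (6) shows that every run satisfies
$$V_t\le p(V_t)\mathbf 1\le(\bar p_t+o(1))\mathbf 1,\qquad t\le\ell. \tag{7}$$

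**Induction.** We claim that, for $t\le\ell$:

- $V_t=\bar p_t$ at $A_t$ and $B_t$;
- $V_t=-\bar m_t$ at $Z_t$ and on all sites $i>t$;
- $V_t(B_{t-1})\le\bar p_t+\varepsilon$ if $t\ge1$.

The claim holds at $t=0$. Assume it at time $t$, and compare one-step action values on the sites $i\ge t$.

Jump $t$ has value $\varepsilon-\gamma\bar m_t$. Jump $s$ with $s>t$ has value $\varepsilon-\gamma\bar W_s-\gamma\bar m_t$. By (7), jump $s$ with $s<t$ has value at most $-\gamma\bar m_t-\gamma(\bar W_s-\bar W_t)+o(1)$. Since $\varrho<1$, every jump other than $t$ has value below $-\gamma\bar m_t$ for small $\varepsilon$.

Stay has value $-\gamma\bar m_t$, except at $A_t$ and $B_t$, where its value is at least $\gamma\bar p_t-\gamma\varepsilon^2\bar W_t$. Relay has value at most $\gamma\bar p_t-(1-\gamma)\varepsilon$ on site $t$. Its value is $\gamma\bar p_t-\varepsilon$ on site $t+1$ and $-\gamma\bar m_t-\varepsilon$ on later sites.

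Thus, for small $\varepsilon$, the greedy actions on these sites are unique. Site $t$ stays, $A_{t+1}$ and $B_{t+1}$ relay, and all remaining states take jump $t$.

Along these trajectories, all rewards after the first vanish. By (2) and (3), a jumping state receives the value $\varepsilon-\gamma\bar W_t+\eta\bar p_t=-\bar m_{t+1}$. A relaying state is eventually absorbed at $Z_t$, so it receives
$$-\varepsilon+\sum_{j=1}^nc_j\Big(\bar p_t-\big(1-(1-\varepsilon^2)^{j-1}\big)\bar W_t\Big)+(1-\gamma)\xi\bar m_t=\bar p_{t+1}.$$
The formula for $B_t$ is the same, without $-\varepsilon$ and with exponent $j$ in place of $j-1$. Hence $V_{t+1}(B_t)\le\bar p_{t+1}+\varepsilon$, which completes the induction.

**Loss.** The policy $\pi_\ell$ moves from $Z_{\ell+1}$ to $A_\ell$ and stays there. Its loss at $Z_{\ell+1}$ is $\gamma\bar W_\ell-\varepsilon$. Moreover, $\|V_\ell\|\ge\bar m_\ell$. Letting $\varepsilon\downarrow0$ proves both lower bounds. ∎

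### A.4. Proof of Theorem 3.3

**Parameters.** Since $\xi>1$, we have $(1-\gamma)/(\xi-\gamma)<1/\xi$. Choose
$$\frac{1-\gamma}{\xi-\gamma}<\sigma<\min\Big\{\frac\delta2,\frac1\xi\Big\}.$$
For $\varepsilon\in(0,\gamma)$, set $D\triangleq(1-\eta+\varepsilon)/\xi$ and $G\triangleq D/\sigma$, so that $G>1-\eta+\varepsilon$. Define
$$h_0\triangleq\eta,\qquad h_k\triangleq\eta+\frac{x^{n+1-k}}{1-x}D\quad(1\le k\le n),\qquad h_{n+1}\triangleq h_n.$$
Then $1+\varepsilon=h_1\le\dots\le h_n=\eta+\kappa D$. The number $\Lambda\triangleq h_n-1+G$ is positive and satisfies
$$\eta D+(1-\gamma)\Lambda=(1-\eta+\varepsilon)\frac{\gamma\sigma+1-\gamma}{\xi\sigma}-(1-\gamma)(1-\eta).$$
The fraction is less than one by the choice of $\sigma$. We can therefore fix a small $\varepsilon$, and then a large integer $J\ge3$, such that $L\triangleq\Lambda/(1-\gamma^{J-1})$ satisfies
$$\eta D+(1-\gamma)L<\gamma(1-\eta). \tag{8}$$
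In particular, $(1-\gamma)L<1-\eta$.

Put $\chi_0=\gamma$ and $\chi_k=1$ for $k\ge1$. For integers $a\ge1$, define
$$\varphi(a)\triangleq L(1-\gamma^{a-1}),\qquad y_k(a)\triangleq h_k-\chi_k\varphi(a),\qquad u_k(a)\triangleq y_k(a+1)+\gamma-\eta.$$
Each $u_k$ is strictly decreasing, and $y_n(J)=y_{n+1}(J)=1-G$. For $k\ge1$ we have $u_k(a)-u_0(a)\ge1-\eta-(1-\gamma)L>0$. Consequently, for every $k$,
$$u_0(a)\le u_k(a)\le u_n(a),\qquad u_n(J-1)=1-G+\gamma-\eta<\gamma-\varepsilon. \tag{9}$$

**The MDP.** The states are $(i,k)$, with site $i\in\mathbb Z_J$ and layer $k\in\{0,\dots,n+1\}$.

- **Base.** In layer 0, stay with reward zero. In layers $1\le k<n$, move to $(i,k+1)$ with reward zero. In layers $n$ and $n+1$, receive $\gamma D$ and move to $(i,n)$ or $(i,n+1)$ with probabilities $1-\sigma$ and $\sigma$.
- **Relay**, for $k\le n$. Move to $(i-1,1)$ with reward $-\varepsilon$.
- **Jump $j$**, for $1\le j<J$. Move to $(i+j,0)$ with reward $u_k(j)-\gamma$.

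Every state is reachable from every other, so the MDP is communicating.

At time $t$, the *age* of site $i$ is the representative of $t-i$ modulo $J$ in $\{1,\dots,J\}$. The site of age $J$ is *active*. Let $v_k(a)=y_k(a)$, except that $v_k(J)=1$ for $k\le n$. We show that $V_t(i,k)\triangleq v_k(t-i)$ is a run.

**Jump values.** At age $a$, jump $j$ has one-step value $u_k(j)-\gamma(1-v_0(a-j))$. This equals $u_k(a)$ if $j=a$. If $j>a$, it is at most $u_k(j)<u_k(a)$. If $j=a-s$ with $s\ge1$, then
$$u_k(j)-u_k(a)=\chi_kL\gamma^j(1-\gamma^s)\le\gamma L(1-\gamma^s),$$
whereas
$$1-v_0(s)=1-\eta+L(\gamma-\gamma^s)>L(1-\gamma^s).$$
Thus every jump $j\ne a$ has value strictly below $u_k(a)$.

**Base values.** On the active site, base has value $\gamma$ in every layer, because $\gamma D+\gamma(1-\sigma G)=\gamma$.

At age $a<J$, its value is $\beta_k-\gamma\chi_k\varphi(a)$. Here $\beta_0=\gamma\eta$, $\beta_k=\gamma h_{k+1}$ for $1\le k<n$, and $\beta_n=\beta_{n+1}=\gamma(D+h_n)$. In these three cases, $\beta_k-h_k+(1-\gamma)\eta$ equals $0$, $\eta x^{n-k}D$, and $\eta D$, respectively. Since $\varphi(a+1)=\gamma\varphi(a)+(1-\gamma)L$, the number $u_k(a)$ exceeds the base value by at least
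$$\gamma(1-\eta)-\eta D-(1-\gamma)L,$$
which is positive by (8).

**Relay values.** At age $a\le J-2$, relay has value $u_0(a)-(1-\gamma)\varepsilon$. At age $J-1$ its value is $\gamma-\varepsilon$, and at age $J$ it is $\gamma-(1-\gamma)\varepsilon$.

Together with (9), these comparisons identify a unique greedy policy. It takes base on the active site, relay at age $J-1$ in layers $k\le n$, and jump $a$ at every other state of age $a$.

**The update.** Under this policy, every trajectory is on the active site after one step and remains there. The recurrent classes are layer 0 and the layers $\{n,n+1\}$, the latter with stationary distribution $\nu=(1-\sigma,\sigma)$. The residual on the active site is $\gamma-1$ in layers $k\le n$ and $\gamma-1+G$ in layer $n+1$. Let $e$ be the indicator of that last state. By (3),
$$V_+=\mathcal TV_t-(\gamma-\eta)\mathbf 1+G(\widetilde{\mathcal C}-\mathcal I)e.$$
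There are four cases.

- A jumping state is absorbed in layer 0. It receives $u_k(a)-(\gamma-\eta)=y_k(a+1)$.
- Active layer 0 receives $\eta=h_0$.
- Active layer $k\in\{1,\dots,n\}$ has distribution $\nu$ from step $n+1-k$ onward and cannot reach layer $n+1$ earlier. It receives $\eta+Dx^{n+1-k}/(1-x)=h_k$. Active layer $n+1$ receives the same value as layer $n$.
- A relaying state is in layer $j$ at step $j$, for $1\le j\le n$. Only the LK term involves layer $n+1$, so the state receives $\eta-\varepsilon+\xi D=1$.

Hence $V_+=V_{t+1}$, and the run has period $J$.

**Mixing.** The matrices $\mathcal P^n$ and $\mathcal P_\infty$ agree except in the rows of relaying states. There they compare a point mass in layer $n$ with $\nu$. Thus $\delta_n^{\pi_t}=2\sigma<\delta$ and $\mathcal P^{n+1}=\mathcal P_\infty$.

**Suboptimality.** The greedy policy has value zero in active layer 0. Relaying once from that state and then always taking base gives
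$$-\varepsilon+\frac{\gamma^{n+1}D}{1-\gamma}\ge\gamma-\varepsilon>0,$$
where we used $D\ge(1-\gamma)/x^n$.

**Attraction.** While the policies remain unchanged, a perturbation is multiplied by $\mathcal M^{\pi_t}$, which reads only its entries on the active site. After one step, the entries on the new active site have a common value $z$ in layers $k\le n$ and some value $z'$ in layer $n+1$. By (2), they evolve as
$$z_+=\eta z+\theta(z-z'),\qquad z'_+=\eta z,\qquad \theta\triangleq(1-\gamma)\xi\sigma<1.$$
This system has eigenvalues $\eta$ and $\theta$, so the entire perturbation decays geometrically. All greedy comparisons are strict, and therefore a sufficiently small initial perturbation never changes a policy. ∎

### A.5. Proof of Theorem 3.4

The stated condition is $\xi\le1$. Theorem 3.1 covers $\xi<1$ and Theorem 3.3 covers $\xi>1$. Let $\xi=1$.

Write $m_t=m(V_t)$, $p_t=p(V_t)$, $W_t=W(V_t)$, and $b_t=\mathcal TV_t-V_t$. By Theorem 3.1, the iterates are bounded and $W_t$ decreases to a limit $W$. Suppose that $W>0$. Inequalities (4) and (6) give
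$$\eta p_t+W_{t+1}-\gamma W_t\le p_{t+1}\le\eta p_t+(1-\gamma)W_t.$$
Therefore $p_t\to p\triangleq(1-x)W$ and $m_t\to m\triangleq xW$. Both limits are positive, and $(\gamma-\eta)p=(1-\gamma)m$.

Let $\nu_t$ be a row of $\mathcal P_\infty^{\pi_t}$ maximizing $\nu_tb_t$. For large $t$ we have $p_{t+1}>0$, so (2) and (5) give $p_{t+1}\le(\eta+1-\gamma)p_t+\nu_tb_t$. Hence
$$\nu_tb_t\ge(1-\gamma)m-o(1).$$
Put $f_t\triangleq V_t-V^\star+m\mathbf 1\ge-o(1)\mathbf 1$ and $g_t\triangleq V^\star-\mathcal T^{\pi_t}V^\star\ge0$. Stationarity of $\nu_t$ yields
$$\nu_tb_t=(1-\gamma)m-\nu_tg_t-(1-\gamma)\nu_tf_t.$$
It follows that
$$\nu_tg_t\to0,\qquad \nu_tf_t\to0,\qquad \nu_tf_{t+1}=\nu_tf_t+\frac{\nu_tb_t}{1-x}\to d\triangleq\frac{(1-\gamma)m}{1-x}>0. \tag{10}$$

The vectors $f_t$ are bounded and the probability simplex is compact. By the pigeonhole principle, there are an integer $K$ and arbitrarily late pairs $s<t\le s+K$ with
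$$\|\nu_s-\nu_t\|_1\,\sup_u\|f_u\|\le d/2.$$
For such pairs, $\nu_tf_{s+1}\ge d/2-o(1)$.

For $s<u<t$, the first inequality in (4) and $\mathcal TV_u\ge\mathcal T^{\pi_t}V_u$ give
$$f_{u+1}\ge\gamma\mathcal P^{\pi_t}f_u-g_t-o(1)\mathbf 1.$$
Multiplying by $\nu_t$ and iterating at most $K$ times gives $\nu_tf_t\ge\gamma^Kd/2-o(1)$. This contradicts (10). Hence $W=0$ and $V_t\to V^\star$. ∎

### A.6. Proof of Corollary 3.6

Fix a cycle from Theorem 3.3 and its $J$ policies. The composition of their affine updates has a linear part with spectral radius less than one, by the last step of Section A.4. Its fixed point therefore persists, and varies continuously, under small changes of those updates. The strict greedy comparisons and strict suboptimality also persist.

For each of the $J$ policies, $\mathcal A_\tau^\pi\to\mathcal P_\infty^\pi$ as $\tau\to1$. Thus the attracting cycle survives for every $\tau$ close enough to one. For such a fixed $\tau$, the updates are continuous in $\mathbb P$. Mixing $\mathbb P$ with the uniform kernel, with a sufficiently small weight, makes every transition probability positive and preserves the cycle. ∎
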